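\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage{hyperref}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}

\title{{\Large\bf An Ownership Dichotomy for Convexity in Flow Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex flow games have been characterized when every arc is a separate player.
We allow public arcs and players who own several arcs.
A player is local if any two of its arcs share an endpoint, and scattered otherwise.
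When all $n$ players are local, we prove that the game is convex if and only if its Harsanyi dividends are non-negative, and that at most $n(n+1)/2$ nonempty coalitions then have a positive dividend.
For these games, convexity is determined by conditions on the coalitions that omit at most two players, and it can be tested in polynomial time.
For arbitrary ownership with $k$ scattered players, the dividends are non-negative if and only if the game is $(k+2)$-monotone, which can be tested in time $2^k$ times a polynomial.
This order is best possible for every $k\ge1$: $(k+1)$-monotonicity permits negative dividends and is co-\textsf{NP}-complete to recognize.
In particular, when public arcs are allowed, testing convexity is co-\textsf{NP}-complete even if one player owns two arcs and all other players own one.
\end{abstract}

\section{Introduction}

In a convex game, a player adds at least as much to a coalition as to any of its subcoalitions.
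Such a game has its Shapley value in the core~\cite{Shap71} and admits a population monotonic allocation scheme~\cite{Spru90}.
Convexity is the case $r=2$ of \emph{$r$-monotonicity}, which requires non-negative differences up to order $r$~\cite{CJ89}.
At the top of this hierarchy are the \emph{totally positive} games, whose Harsanyi dividends are all non-negative.

In the \emph{flow games} of Kalai and Zemel~\cite{KZ82a,KZ82b}, players own sets of arcs, and a coalition earns the maximum flow that it can send.
The network may also contain \emph{public arcs}, which every coalition can use.
For unit capacities, the core of games with public arcs was described by Reijnierse et al.~\cite{RMPT96}, and the nucleolus was computed by Lu, Xiao, and Fang~\cite{LXF26}.

Complementarity between arcs has been studied by Shapley~\cite{Shap61}, Gale and Politof~\cite{GP81}, and Granot and Veinott~\cite{GV85}.
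Zhou, Jiang, and Shen~\cite{ZJS26} gave conditions on the location of attackable arcs that make an interdicted maximum flow supermodular for arbitrary capacities.
The closest work is that of Xiao, Zhang, and Fang~\cite{XZF26}, who treated given capacities with one arc per player and no public arcs.
They showed that convexity holds exactly when all source-to-sink paths can be filled to capacity at once.
The game is then a positive combination of the unanimity games of its paths, and this can be recognized in polynomial time.
They asked for an extension to players who control several arcs.
We give such an extension and determine where it stops.

We call a player \emph{local} if any two of its arcs share an endpoint, and \emph{scattered} otherwise.
A local player may own a two-way link, or any set of arcs entering and leaving one vertex.
Suppose that all players are local, with arbitrary capacities and public arcs.
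We prove that convexity is equivalent to total positivity.
It is also equivalent to a capacity condition: every coalition can attain its value while each member forwards at most its marginal contribution.
The coalitions with positive dividends need no longer be paths, but they form a triangle-free family of at most quadratic size.
Our main technical result reduces convexity to conditions on the coalitions that omit at most two players.
This gives a polynomial-time recognition algorithm.
The path decomposition of~\cite{XZF26} follows as a special case, along with versions for undirected edges and vertices.

For arbitrary ownership, the number $k$ of scattered players determines the level at which the monotonicity hierarchy collapses.
If $r\ge k+2$, then $r$-monotonicity is equivalent to total positivity and can be tested in time $2^k$ times a polynomial.
If $2\le r\le k+1$, then on games with at most $k$ scattered players the equivalence fails and recognition is co-\textsf{NP}-complete.
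Thus, for $k\ge1$, our characterization concerns a property stronger than convexity.
This is unavoidable: with a single scattered player, convexity has no efficiently verifiable certificate unless $\textsf{NP}=\text{co-}\textsf{NP}$.

Section~\ref{sec:prelim} fixes notation and normalizes the network.
Section~\ref{sec:main} contains the characterizations, the algorithms, the hardness results, and an application to profit sharing.
Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

We collect the facts about set functions and cuts that the proofs require.

\subsection{Cooperative Game Theory}

A \emph{game} on a set $N$ of $n$ players is a function $\gamma:2^N\to\mathbb{R}$.
We allow $\gamma(\emptyset)\ne0$, since public arcs may carry flow by themselves.
Subtracting this constant affects none of the properties below.
We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

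Let $\zeta_T(S)=1$ if $T\subseteq S$, and $\zeta_T(S)=0$ otherwise.
The \emph{Harsanyi dividends} are the coefficients in the unique expansion $\gamma=\sum_{T\subseteq N}\Delta_\gamma(T)\zeta_T$.
The \emph{support} $\supp(\gamma)$ consists of the nonempty coalitions with nonzero dividends.
For disjoint $A,S\subseteq N$, define
\begin{equation}\label{eq:difference}
\partial_A\gamma(S)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\gamma(S\cup B)=\sum_{A\subseteq T\subseteq A\cup S}\Delta_\gamma(T).
\end{equation}
We write $\partial_i$ and $\partial_{ij}$ when $A=\{i\}$ and $A=\{i,j\}$.
If $A$, $C$, and $S$ are pairwise disjoint, then grouping the dividends by $T\cap C$ gives
\begin{equation}\label{eq:expansion}
\partial_A\gamma(S\cup C)=\sum_{B\subseteq C}\partial_{A\cup B}\gamma(S).
\end{equation}

The game is \emph{$r$-monotone} if $\partial_A\gamma(S)\ge0$ for all disjoint $A,S$ with $1\le|A|\le r$.
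A non-decreasing game is \emph{convex} exactly when it is $2$-monotone.
The game is \emph{totally positive} if $\Delta_\gamma(T)\ge0$ for every nonempty $T$.
By~\eqref{eq:difference}, this holds exactly when it is $r$-monotone for every $r$.

The \emph{contraction} $\gamma/S$ is the game $Q\mapsto\gamma(S\cup Q)$ on $N\setminus S$.
Its dividends are
\begin{equation}\label{eq:contraction}
\Delta_{\gamma/S}(Q)=\sum_{T:\,T\setminus S=Q}\Delta_\gamma(T).
\end{equation}

A family of sets has a \emph{triangle} on distinct elements $i,j,l$ if each of $\{i,j\}$, $\{i,l\}$, and $\{j,l\}$ equals $T\cap\{i,j,l\}$ for some member $T$.
If a family is triangle-free, then so is the family of its intersections with a fixed set.
The following facts are standard.

\begin{lemma}\label{lem:triangle}
A triangle-free family of nonempty subsets of an $n$-set has at most $n(n+1)/2$ members.
Every nonempty subfamily of pairwise intersecting members has a common element.
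\end{lemma}

\begin{proof}
By the Sauer--Shelah lemma~\cite{Sau72,She72}, a family of more than $1+n+\binom n2$ subsets induces all eight subsets of some triple.
Applying this after adding the empty set gives the bound.

If the second statement fails, take a minimal subfamily $T_1,\dots,T_m$ of pairwise intersecting members with no common element.
Then $m\ge3$.
For $h=1,2,3$, minimality gives an element that lies in all these sets except $T_h$.
These three elements form a triangle.
\end{proof}

\subsection{Flow Games}

Let $D=(V,E;c;s,t)$ be a directed network with positive capacities, source $s$, and sink $t$.
Parallel arcs and cycles are allowed, and loops are discarded.
The arc set is partitioned into a set of \emph{public arcs} and a \emph{holding} $E_i$ for each player $i\in N$.
The subnetwork $D_S$ consists of the public arcs and the holdings of the players in $S$.
The \emph{flow game} assigns to $S$ the maximum value $\gamma(S)$ of an $s$-$t$ flow in $D_S$.
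It is non-negative and non-decreasing.
In algorithmic statements, capacities are rational.

A \emph{cut} is a vertex set that contains $s$ and omits $t$.
By the max-flow min-cut theorem, $\gamma(S)$ is the least total capacity of the arcs of $D_S$ leaving a cut.

\begin{definition}[Local player]
A player is \emph{local} if any two arcs of its holding have a common endpoint.
Otherwise it is \emph{scattered}.
\end{definition}

Ignoring directions and multiplicities, a local holding is a star or a triangle.
We put local players into the following form.

\begin{assumption}\label{ass:gate}
Each local player $i$ owns a single arc $(u_i,v_i)$, called its \emph{gate}, whose capacity exceeds the total capacity of the arcs leaving $s$.
\end{assumption}

The construction below extends the familiar device for replacing an undirected edge by one directed arc.

\begin{lemma}\label{lem:gate}
Every network can be transformed in linear time into one that satisfies Assumption~\ref{ass:gate}, has the same scattered holdings, and defines the same game.
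\end{lemma}

\begin{proof}
For each local player $i$, add new vertices $u_i,v_i$ and the gate $(u_i,v_i)$.
Replace each arc $e=(x,y)\in E_i$ by public arcs $(x,u_i)$ and $(v_i,y)$ of capacity $c(e)$.
Choose the gate capacities as in Assumption~\ref{ass:gate}.
Then no available gate leaves a minimum cut.

Fix a coalition $S$ and a cut $X$ of the original network.
We extend $X$ to the new vertices at least cost, separately for each $i$.
If $i\notin S$, we include $u_i$ and omit $v_i$, at cost zero.

Suppose that $i\in S$.
Let $\lambda$, $\mu$, and $\nu$ be the total capacities of the arcs of $E_i$ that leave $X$, lie inside $X$, and lie outside $X$, respectively.
Omitting both new vertices costs $\lambda+\mu$, and including both costs $\lambda+\nu$.
Including only $v_i$ costs the sum of these amounts, and including only $u_i$ would cut the gate.
Since $i$ is local, $\min\{\mu,\nu\}=0$.
The least cost is therefore $\lambda$, as in the original network.
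\end{proof}

When all players are local and Assumption~\ref{ass:gate} holds, we use the following notation.
Let $\kappa(X)$ be the total capacity of the public arcs leaving $X$.
Let $\kappa(X,Y)$ be the total capacity of the public arcs that join $X\setminus Y$ and $Y\setminus X$ in either direction.
Then
\begin{equation}\label{eq:submodular}
\kappa(X)+\kappa(Y)=\kappa(X\cap Y)+\kappa(X\cup Y)+\kappa(X,Y).
\end{equation}
A cut is \emph{admissible} for $S$ if, for every $i\in S$, it contains $v_i$ or omits $u_i$.
The admissible cuts for $S$ are closed under union and intersection, and
\[
\gamma(S)=\min\{\kappa(X):X\text{ is admissible for }S\}.
\]
A cut attaining this minimum is \emph{optimal} for $S$.

A player $i\notin S$ is \emph{upstream at $S$} if some optimal cut for $S+i$ contains $v_i$.
It is \emph{downstream at $S$} if some optimal cut for $S+i$ omits $u_i$.
At least one of these alternatives holds.
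Reversing all arcs, exchanging the terminals, and complementing cuts interchanges them.
We refer to this as \emph{reversal}.

\section{Characterizing Convexity under General Ownership}\label{sec:main}

We begin by showing that three local players cannot be pairwise strictly complementary at one coalition.
Theorem~\ref{thm:local} then characterizes convexity for local players, and Theorem~\ref{thm:general} treats arbitrary ownership.
Theorems~\ref{thm:algorithm} and~\ref{thm:hardness} give the two sides of the complexity dichotomy.
By Lemma~\ref{lem:gate}, we may impose Assumption~\ref{ass:gate} in Sections~\ref{sub:necessary}--\ref{sub:recognition}.

\subsection{Necessary Properties}\label{sub:necessary}

The first proposition is a cut version of the classical distinction between substitutes and complements~\cite{Shap61,GP81,GV85}.

\begin{proposition}[Cut comparison]\label{prop:comparison}
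Suppose that all players are local.
\begin{enumerate}[(a)]
\item Let $S$ and $Q$ be disjoint, and let $i\notin S\cup Q$.
If $i$ is upstream at $S$ and some optimal cut for $S\cup Q$ contains $v_j$ for all $j\in Q$, then $\partial_i\gamma(S\cup Q)\le\partial_i\gamma(S)$.
The same holds if $i$ is downstream at $S$ and some optimal cut for $S\cup Q$ omits $u_j$ for all $j\in Q$.
\item Let $i,j\notin S$ be distinct.
If some optimal cut for $S+i+j$ contains $v_i$ and omits $u_j$, then $\partial_{ij}\gamma(S)\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $X$ be an optimal cut for $S+i$ containing $v_i$, and let $Y$ be the given cut for $S\cup Q$.
Then $X\cup Y$ is admissible for $(S\cup Q)+i$, and $X\cap Y$ is admissible for $S$.
The inequality follows from~\eqref{eq:submodular}.
Reversal gives the downstream case.

For (b), let $X$ be the given cut and let $Y$ be optimal for $S$.
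Then $X\cup Y$ is admissible for $S+i$, and $X\cap Y$ is admissible for $S+j$.
We again apply~\eqref{eq:submodular}.
\end{proof}

\begin{proposition}[Opposite roles]\label{prop:roles}
\leavevmode
\begin{enumerate}[(a)]
\item If all players are local and $\partial_{ij}\gamma(S)>0$, then one of $i,j$ is only upstream at $S$, and the other is only downstream at $S$.
\item In any flow game, there are no three local players $i,j,l\notin S$ for which $\partial_{ij}\gamma(S)$, $\partial_{il}\gamma(S)$, and $\partial_{jl}\gamma(S)$ are all positive.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:comparison}(a) with $Q=\{j\}$, the two players are neither both upstream nor both downstream.
This proves (a).
For (b), make the holdings of the scattered players in $S$ public, and delete the other scattered holdings.
The three differences do not change.
Part (a) would now assign pairwise different roles to three players, although there are only two roles.
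\end{proof}

\begin{proposition}[Dividend positivity]\label{prop:positivity}
A $(k+2)$-monotone flow game with $k$ scattered players is totally positive.
Its support has no triangle on three local players.
\end{proposition}

\begin{proof}
We derive three complementary pairs from a negative difference of least order.
Suppose that $\partial_A\gamma(S)<0$, with $A$ nonempty and $|A|$ minimum.
Then $|A|\ge k+3$, so $A$ contains three local players $i,j,l$.
By minimality,
\[
\partial_{A-l}\gamma(S)=\partial_{A-l}\gamma(S+l)-\partial_A\gamma(S)>0.
\]
Put $C=A\setminus\{i,j,l\}$.
Equation~\eqref{eq:expansion} and minimality give
\[
\partial_{ij}\gamma(S\cup C)=\sum_{B\subseteq C}\partial_{B+i+j}\gamma(S)\ge\partial_{A-l}\gamma(S)>0.
\]
The same argument applies to the other two pairs, contradicting Proposition~\ref{prop:roles}(b).
Hence $\gamma$ is totally positive.

If the support had a triangle on local players $i,j,l$, then~\eqref{eq:difference} would make all three second differences positive at $N\setminus\{i,j,l\}$.
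This is the same contradiction.
\end{proof}

In~\cite{XZF26}, the capacity condition is stated in terms of path capacities.
For local players, marginal contributions take their place.

\begin{definition}[Marginal sufficiency]
Suppose that all players are local.
A coalition $S$ is \emph{marginally sufficient} if $D_S$ has a flow of value $\gamma(S)$ in which the gate of each $j\in S$ carries at most $\gamma(S)-\gamma(S-j)$.
\end{definition}

\begin{proposition}[Marginal sufficiency]\label{prop:sufficiency}
If all players are local and $\gamma$ is convex, then every coalition is marginally sufficient.
\end{proposition}

\begin{proof}
In $D_S$, lower the capacity of each gate $j\in S$ to $\gamma(S)-\gamma(S-j)$.
Let $X$ be a cut, and let $Q\subseteq S$ be the set of players whose gates leave $X$.
Since $X$ is admissible for $S\setminus Q$, its new capacity is at least
\[
\gamma(S\setminus Q)+\sum_{j\in Q}\bigl(\gamma(S)-\gamma(S-j)\bigr).
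\]
Adding the members of $Q$ to $S\setminus Q$ one at a time and using convexity shows that this is at least $\gamma(S)$.
The max-flow min-cut theorem gives the required flow.
\end{proof}

\subsection{Structural Characterizations}\label{sub:structure}

Each of the preceding properties involves exponentially many coalitions.
To avoid examining them all, we compare $\gamma$ with a proposed decomposition $w$.
The next lemma describes how the two functions can disagree at the empty coalition alone.

\begin{lemma}\label{lem:key}
Let $\gamma$ be a flow game in which all players are local, and let $w$ be a totally positive game on the same players.
Suppose that $\gamma(S)=w(S)$ for every nonempty $S$, and that $\gamma(\emptyset)<w(\emptyset)$.
Then any two members of $\supp(w)$ of size at least two intersect.
\end{lemma}

\begin{proof}
Suppose that $T_1,T_2\in\supp(w)$ are disjoint and have size at least two.
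We order the players of each set, select the first and the last, and uncross four optimal cuts to show that $\gamma(\emptyset)\ge w(\emptyset)$.
At nonempty coalitions, the differences of $\gamma$ equal those of $w$.
By~\eqref{eq:difference}, they are non-negative and non-decreasing there.

\medskip\noindent\emph{Step 1: The roles in a pair do not depend on the coalition.}
Call a nonempty set $S\subseteq N\setminus\{i,j\}$ \emph{active} for $\{i,j\}$ if $\partial_{ij}\gamma(S)>0$.
Let $S$ be active, and use Proposition~\ref{prop:roles}(a) to name the players so that $i$ is upstream and $j$ is downstream at $S$.
For $h\notin S+i+j$, the set $S+h$ is also active.
We claim that the roles at $S+h$ are the same.
By reversal, we may assume that $h$ is upstream at $S$.

Suppose that $j$ is upstream at $S+h$.
Take an optimal cut $X$ for $S+h+j$ containing $v_j$, and an optimal cut $Y$ for $S+h$ containing $v_h$.
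Then $X\cap Y$ is admissible for $S+h$, and $X\cup Y$ is admissible for $S+h+j$.
By~\eqref{eq:submodular}, $X\cup Y$ is optimal for $S+h+j$.
It contains $v_h$ and $v_j$, so Proposition~\ref{prop:comparison}(a) gives $\partial_i\gamma(S+h+j)\le\partial_i\gamma(S)$.
This contradicts
\[
\partial_i\gamma(S+h+j)\ge\partial_i\gamma(S+j)>\partial_i\gamma(S).
\]
The claim follows.
Hence the roles at every active set agree with those at $N\setminus\{i,j\}$.
For a pair with an active set, we write $i\to j$ if $i$ is the upstream player.

\medskip\noindent\emph{Step 2: First and last players.}
Let $T\in\supp(w)$ satisfy $|T|\ge2$ and $T\ne N$.
We show that there are distinct $a(T),z(T)\in T$ such that, for every $l\notin T$,
\begin{equation}\label{eq:ends}
a(T)\text{ is only upstream at }\{l\},\qquad z(T)\text{ is only downstream at }\{l\}.
\end{equation}
Fix $l\notin T$ and put $U=T+l$.
For distinct $i,j\in T$, the set $U-i-j$ is active by~\eqref{eq:difference}.
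If $i\to j$, then every optimal cut for $U-i$ omits $u_j$, and every optimal cut for $U-j$ contains $v_i$.

Suppose that $h\to i\to j$ in $T$.
Let $X$ be optimal for $U-i$ and $Y$ be optimal for $U-j$.
Then $X$ contains $v_h$ and omits $u_j$, while $Y$ contains $v_i$.
Thus $X\cap Y$ is admissible for $U-i$, and $X\cup Y$ is admissible for $U-j$.
By~\eqref{eq:submodular}, $X\cup Y$ is optimal for $U-j$.
Since it contains $v_h$, we have $h\to j$.
Therefore $\to$ is a linear order on $T$, and by Step~1 it does not depend on $l$.
Let $a(T)$ and $z(T)$ be its first and last elements.

Write $a=a(T)$.
An optimal cut for $U-a$ omits $u_j$ for all $j\in T-a$.
If $a$ were downstream at $\{l\}$, Proposition~\ref{prop:comparison}(a) would give $\partial_a\gamma(U-a)\le\partial_a\gamma(\{l\})$.
However, \eqref{eq:difference} gives
\[
\partial_a\gamma(U-a)-\partial_a\gamma(\{l\})\ge\Delta_w(T)>0.
\]
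This proves the first half of~\eqref{eq:ends}, and reversal gives the second.

\medskip\noindent\emph{Step 3: Four cuts.}
Put $a_\alpha=a(T_\alpha)$ and $z_\alpha=z(T_\alpha)$ for $\alpha=1,2$.
These four players are distinct.
For $\alpha,\beta\in\{1,2\}$, let $X_{\alpha\beta}$ be an optimal cut for $\{a_\alpha,z_\beta\}$.
We claim that
\begin{equation}\label{eq:four}
v_{a_\alpha}\in X_{\alpha\beta}\quad\text{and}\quad u_{z_\beta}\notin X_{\alpha\beta}.
\end{equation}
For $\alpha\ne\beta$, this follows from~\eqref{eq:ends}.
In that case, Proposition~\ref{prop:comparison}(b) shows that the pair $P=\{a_\alpha,z_\beta\}$ satisfies
\[
\Delta_w(P)=\partial_P\gamma(\emptyset)+w(\emptyset)-\gamma(\emptyset)>0.
\]
So Step~2 also applies to $P$.
By~\eqref{eq:ends} for $T_\alpha$, the player $a_\alpha$ is upstream at $\{a_\beta\}$, and hence cannot be $z(P)$.
Therefore $a(P)=a_\alpha$ and $z(P)=z_\beta$.
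Now~\eqref{eq:ends} for $P$ shows that $a_\alpha$ is only upstream at $\{z_\alpha\}$ and that $z_\beta$ is only downstream at $\{a_\beta\}$.
Using both choices of $(\alpha,\beta)$ with $\alpha\ne\beta$ proves~\eqref{eq:four} for $X_{11}$ and $X_{22}$.

\medskip\noindent\emph{Step 4: Uncrossing.}
Let $X$ and $Y$ be optimal for intersecting coalitions $S$ and $S'$.
Suppose that one of $X\cap Y$, $X\cup Y$ is admissible for $S\cup S'$, and the other for $S\cap S'$.
By~\eqref{eq:submodular} and the convexity of $w$,
\[
\gamma(S)+\gamma(S')\ge\gamma(S\cup S')+\gamma(S\cap S')+\kappa(X,Y)\ge\gamma(S)+\gamma(S')+\kappa(X,Y).
\]
Thus equality holds throughout, both new cuts are optimal, and $\kappa(X,Y)=0$.

Define
\[
H_\alpha=X_{\alpha1}\cap X_{\alpha2},\qquad W_\alpha=X_{\alpha1}\cup X_{\alpha2},\qquad B_\beta=X_{1\beta}\cap X_{2\beta},
\]
and put $H=H_1\cup H_2$ and $B=B_1\cup B_2$.
By~\eqref{eq:four}, the preceding observation applies to the pairs $(X_{\alpha1},X_{\alpha2})$ and $(X_{1\beta},X_{2\beta})$.
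It shows that $H_\alpha$, $W_\alpha$, and $B_\beta$ are optimal for $\{a_\alpha,z_1,z_2\}$, $\{a_\alpha\}$, and $\{z_\beta\}$, respectively.
It then applies to $(H_1,H_2)$.
Hence $H$ is optimal for $\{a_1,a_2,z_1,z_2\}$, and $H_1\cap H_2=B_1\cap B_2$ is optimal for $\{z_1,z_2\}$.
Moreover,
\begin{equation}\label{eq:nocross}
\kappa(X_{\alpha1},X_{\alpha2})=\kappa(X_{1\beta},X_{2\beta})=\kappa(H_1,H_2)=0.
\end{equation}
Equality for $(X_{11},X_{12})$ gives $\partial_{z_1z_2}w(\{a_1\})=0$, so $\Delta_w(\{z_1,z_2\})=0$.

We next show that $\kappa(B_1,B_2)=0$.
Suppose that a public arc joins $x\in B_1\setminus B_2$ and $y\in B_2\setminus B_1$.
By symmetry in the first index, assume that $x\notin X_{12}$.
Since $\kappa(X_{11},X_{12})=0$, we have $y\in X_{11}$, and hence $y\notin X_{21}$.
Since $\kappa(X_{21},X_{22})=0$, we then have $x\in X_{22}$.
Thus $x\in H_2\setminus H_1$ and $y\in H_1\setminus H_2$, contrary to~\eqref{eq:nocross}.
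Equation~\eqref{eq:submodular} now gives
\begin{equation}\label{eq:B}
\kappa(B)=w(\{z_1\})+w(\{z_2\})-w(\{z_1,z_2\})=w(\emptyset).
\end{equation}

\medskip\noindent\emph{Step 5: The empty coalition.}
Let $X$ be optimal for $\emptyset$.
The cut $X\cup W_\alpha$ is admissible for $\{a_\alpha\}$, so~\eqref{eq:submodular} gives $\kappa(X\cap W_\alpha)\le\kappa(X)$.
Likewise, $X\cap B_\beta$ is admissible for $\{z_\beta\}$, so $\kappa(X\cup B_\beta)\le\kappa(X)$.
After these four replacements, we may assume that $B\subseteq X\subseteq W_1\cap W_2$.

Put $Z=X\setminus B$.
A vertex $x\in Z$ lies in $W_1\cap W_2$ but not in $B$.
Among the four cuts $X_{\alpha\beta}$, it therefore belongs either to exactly $X_{11}$ and $X_{22}$, or to exactly $X_{12}$ and $X_{21}$.
In particular, $Z$ is disjoint from $H$.
By~\eqref{eq:four}, it contains neither $u_{z_1}$ nor $u_{z_2}$.
So $H\cup Z$ is admissible for $\{a_1,a_2,z_1,z_2\}$.

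Let $y$ be joined to $x\in Z$ by a public arc.
If $y$ lies in one of the two cuts that omit $x$, then~\eqref{eq:nocross} places $y$ in both cuts that contain $x$.
In this case $y\in H\cap B$.
If $y$ lies in neither of the cuts that omit $x$, then $y\notin H\cup B$.
Thus $H$ and $B$ contain the same neighbors of $Z$, and
\[
\kappa(X)-\kappa(B)=\kappa(B\cup Z)-\kappa(B)=\kappa(H\cup Z)-\kappa(H)\ge0.
\]
With~\eqref{eq:B}, this yields $\gamma(\emptyset)\ge w(\emptyset)$, the desired contradiction.
\end{proof}

This lemma lets us pass from the largest coalitions to all coalitions.

\begin{theorem}[Local ownership]\label{thm:local}
Let $\gamma$ be a flow game with $n$ players, all local, and with any set of public arcs.
The following statements are equivalent:
\begin{enumerate}[(i)]
\item \textbf{Convexity}: The game $\gamma$ is convex.
\item \textbf{Marginal Sufficiency}: Every coalition is marginally sufficient.
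\item \textbf{Harsanyi Dividends}: The game $\gamma$ is totally positive, and its support is triangle-free.
\item \textbf{Large Coalitions}: The coalition $N-i$ is marginally sufficient for every $i\in N$, and some totally positive game $w$ with triangle-free support satisfies
\[
w(S)=\gamma(S)\qquad\text{whenever }|N\setminus S|\le2.
\]
\end{enumerate}
If they hold, then the game $w$ in (iv) equals $\gamma$, and $|\supp(\gamma)|\le n(n+1)/2$.
\end{theorem}

\begin{proof}
We prove (i)$\iff$(ii) and (i)$\implies$(iii)$\implies$(iv)$\implies$(i).
The bound on the support follows from Lemma~\ref{lem:triangle}.

(i)$\iff$(ii):
Proposition~\ref{prop:sufficiency} gives one direction.
Conversely, let $i,j\in S$ be distinct, and decompose the flow supplied by (ii) into paths and cycles.
Discarding those that use the gate of $i$ or $j$ gives
\[
\gamma(S-i-j)\ge\gamma(S)-\bigl(\gamma(S)-\gamma(S-i)\bigr)-\bigl(\gamma(S)-\gamma(S-j)\bigr).
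\]
This is the inequality $\partial_{ij}\gamma(S-i-j)\ge0$.

(i)$\implies$(iii):
This is Proposition~\ref{prop:positivity} with $k=0$.

(iii)$\implies$(iv):
The game is convex, so Proposition~\ref{prop:sufficiency} applies, and we take $w=\gamma$.

(iv)$\implies$(i):
It suffices to prove $w=\gamma$.
Suppose otherwise, and let $S$ be an inclusionwise maximal coalition with $\gamma(S)\ne w(S)$.
The set $R=N\setminus S$ has at least three players.
For distinct $i,j\in R$, maximality gives
\[
\partial_{ij}\gamma(S)=\partial_{ij}w(S)+\gamma(S)-w(S).
\]
If $\gamma(S)>w(S)$, all these differences are positive, contrary to Proposition~\ref{prop:roles}(b).
Hence $\gamma(S)<w(S)$.

Making the gates of $S$ public produces the flow game $\gamma/S$.
Lemma~\ref{lem:key} applies to $\gamma/S$ and $w/S$.
By~\eqref{eq:contraction}, the sets $T\cap R$ with $T\in\supp(w)$ and $|T\cap R|\ge2$ therefore intersect pairwise.
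They form a triangle-free family, so Lemma~\ref{lem:triangle} gives a player $i\in R$ common to all of them.
If there are no such sets, choose any $i\in R$.
In either case,
\begin{equation}\label{eq:hit}
|T\cap R|\le1\qquad\text{for every }T\in\supp(w)\text{ with }i\notin T.
\end{equation}

By (iv), the network $D_{N-i}$ has a flow of value $w(N-i)$ in which the gate of each player $j$ carries at most
\[
w(N-i)-w(N-i-j)=\sum_{T:\,j\in T,\ i\notin T}\Delta_w(T).
\]
Decompose this flow, and discard the paths and cycles that use a gate of $R-i$.
What remains is a flow in $D_S$.
By~\eqref{eq:hit},
\[
\gamma(S)\ge\sum_{T:\,i\notin T}\bigl(1-|T\cap R|\bigr)\Delta_w(T)=\sum_{T\subseteq S}\Delta_w(T)=w(S),
\]
a contradiction.
\end{proof}

The quadratic order of the support bound cannot be improved.
Take a complete bipartite graph of public unit arcs, directed from one side to the other.
Attach each vertex of the first side to $s$, and each vertex of the second side to $t$, by a large-capacity arc with its own owner.
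Every pair of players on opposite sides has dividend one, and all other dividends vanish.
With balanced sides, the support has $\lfloor n^2/4\rfloor$ members.

We now remove the restriction on ownership.

\begin{theorem}[Arbitrary ownership]\label{thm:general}
Let $\gamma$ be a flow game with $k$ scattered players, $m$ local players, and any set of public arcs.
Then $\gamma$ is $(k+2)$-monotone if and only if it is totally positive.
In this case,
\[
|\supp(\gamma)|\le2^k\left(1+\frac{m(m+1)}2\right).
\]
\end{theorem}

\begin{proof}
The equivalence follows from Proposition~\ref{prop:positivity} and~\eqref{eq:difference}.
By the same proposition and Lemma~\ref{lem:triangle}, the members of the support have at most $1+m(m+1)/2$ different intersections with the set of local players.
Each intersection extends to at most $2^k$ coalitions.
\end{proof}

The decomposition is explicit when each player controls a single capacity.
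In the next statement, an undirected edge is a pair of opposite arcs with equal capacity and one owner.
A capacitated vertex is split into an arc in the usual way.

\begin{corollary}\label{cor:paths}
Suppose that each player $i$ owns one arc, one undirected edge, or one nonterminal vertex, of capacity $c_i$.
Suppose also that every public arc has capacity at least $\sum_ic_i$, and that $\gamma(\emptyset)=0$.
Let $\mathcal M$ be the family of minimal coalitions of positive value, and put $c(T)=\min_{i\in T}c_i$.
Then $\gamma$ is convex if and only if
\[
\sum_{T\in\mathcal M:\,i\in T}c(T)\le c_i\qquad\text{for every }i\in N.
\]
In this case, $\gamma=\sum_{T\in\mathcal M}c(T)\zeta_T$.
\end{corollary}

\begin{proof}
The value $\gamma(S)$ is the maximum of $\sum_Ty_T$ over non-negative weights on the members $T\subseteq S$ of $\mathcal M$, subject to $\sum_{T\ni i}y_T\le c_i$.
Indeed, such weights can be routed along paths.
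Conversely, each path of an acyclic maximum flow can be charged to a minimal coalition among its owners.

Every feasible vector has $y_T\le c(T)$, and $\Delta_\gamma(T)=\gamma(T)=c(T)$ for $T\in\mathcal M$.
If $\gamma$ is convex, Theorem~\ref{thm:local} gives $\gamma(N)\ge\sum_{T\in\mathcal M}c(T)$.
An optimal vector for $N$ must then be $y_T=c(T)$, which proves the inequalities.
Conversely, the inequalities make the restriction of this vector optimal for every $S$.
This gives the decomposition and hence convexity.
\end{proof}

With one arc per player and no public arcs, $\mathcal M$ is the set of $s$-$t$ paths.
Corollary~\ref{cor:paths} then gives the capacity and dividend characterizations in~\cite[Theorem~1]{XZF26}.

\subsection{Recognizing Convexity and Total Positivity}\label{sub:recognition}

Algorithm~\ref{alg:recognition} first computes a candidate decomposition by splitting its terms on one player at a time.
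This stage adapts the reconstruction of coverage functions by Chakrabarty and Huang~\cite{CH12}.
On a nonconvex input, the candidate may differ from $\gamma$.
Condition (iv) of Theorem~\ref{thm:local} detects every such error.

\begin{algorithm}[H]
\caption{Recognizing convexity under local ownership}\label{alg:recognition}
\small
\begin{algorithmic}[1]
\Require A flow game $\gamma$ on $N=\{1,\dots,n\}$ in which all players are local
\Ensure The dividends of $\gamma$ if it is convex, and \textsc{No} otherwise
\State $\mathcal T\gets\{\emptyset\}$ and $d(\emptyset)\gets\gamma(N)$
\For{$h=1,\dots,n$}
  \For{each $U\in\mathcal T$, in order of non-decreasing size}
    \State $d'(U)\gets\gamma(U\cup\{h+1,\dots,n\})-\sum_{U'\in\mathcal T,\ U'\subsetneq U}d'(U')$
    \State $d'(U+h)\gets d(U)-d'(U)$
  \EndFor
  \State \textbf{if} a value computed in this round is negative \textbf{then} \Return \textsc{No}
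  \State Let $\mathcal T$ consist of the sets given a positive value in this round, and set $d\gets d'$
  \State \textbf{if} $|\mathcal T|>1+n(n+1)/2$ \textbf{then} \Return \textsc{No}
\EndFor
\State $w\gets\sum_{T\in\mathcal T}d(T)\zeta_T$
\State \Return $(\mathcal T,d)$ if Theorem~\ref{thm:local}(iv) holds with this $w$, and \textsc{No} otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
If all players are local, Algorithm~\ref{alg:recognition} decides convexity in polynomial time, using $O(n^3)$ maximum-flow computations.
For a flow game with $k$ scattered players and any $r\ge k+2$, one can decide $r$-monotonicity in time $2^k$ times a polynomial in the input length.
In both cases, a positive answer comes with all nonzero dividends.
\end{theorem}

\begin{proof}
We treat local ownership first and then reduce the general case to it.
If the algorithm accepts, then $\gamma$ is convex and equals $w$ by Theorem~\ref{thm:local}.

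Conversely, let $\gamma$ be convex, and let $d_h$ denote the dividends of $\gamma/\{h+1,\dots,n\}$.
By Theorem~\ref{thm:local}, \eqref{eq:contraction}, and $\gamma(\emptyset)\ge0$, all values of $d_h$ are non-negative, and at most $1+n(n+1)/2$ are positive.
Also,
\[
d_{h-1}(U)=d_h(U)+d_h(U+h)\qquad\text{for }U\subseteq\{1,\dots,h-1\}.
\]
Hence both terms on the right vanish whenever $d_{h-1}(U)=0$.
Induction on $h$, and on $|U|$ within a round, shows that round $h$ computes $d_h$ correctly.
Thus $w=\gamma$, and the final test succeeds.

On any input, each round evaluates $O(n^2)$ coalitions.
The final test evaluates $O(n^2)$ further coalitions and solves $n$ maximum-flow problems with lowered gate capacities.
Triangle-freeness is checked by examining all triples.
After scaling the capacities to integers, every retained coefficient is an integer between $0$ and $\gamma(N)$.
The running time is therefore polynomial.

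In the general case, Theorem~\ref{thm:general} shows that we must test total positivity.
Let $K$ be the set of scattered players.
For $Q\subseteq K$, define $\gamma_Q(U)=\gamma(Q\cup U)$ on $N\setminus K$.
This is a flow game with only local players, obtained by making the holdings of $Q$ public and deleting those of $K\setminus Q$.
Its dividends satisfy
\begin{equation}\label{eq:slices}
\Delta_{\gamma_Q}(U)=\sum_{Q'\subseteq Q}\Delta_\gamma(Q'\cup U).
\end{equation}
If $\gamma$ is totally positive, then every $\gamma_Q$ is convex and $\supp(\gamma_Q)\subseteq\supp(\gamma_K)$.
We run Algorithm~\ref{alg:recognition} on all $2^k$ games and reject if either property fails.

Otherwise, \eqref{eq:slices} shows that $\Delta_\gamma(Q\cup U)=0$ unless $U\in\supp(\gamma_K)\cup\{\emptyset\}$.
For each of these $O(n^2)$ sets $U$, we invert~\eqref{eq:slices} one player at a time, with $O(k2^k)$ subtractions.
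It remains only to check the signs of the resulting dividends.
\end{proof}

\subsection{Hardness below the Threshold}\label{sub:hardness}

Lowering the order from $k+2$ to $k+1$ destroys both the characterization and, unless $\textsf{P}=\textsf{NP}$, its efficient recognition.

\begin{theorem}\label{thm:hardness}
Fix $k\ge1$.
Among flow games with at most $k$ scattered players, $(k+1)$-monotonicity does not imply total positivity, and deciding it is co-\textsf{NP}-complete.
Moreover, deciding convexity is co-\textsf{NP}-complete under each of the following restrictions:
\begin{enumerate}[(a)]
\item public arcs are allowed, one player owns two arcs, and every other player owns one;
\item there are no public arcs, and only one player is scattered;
\item there are no public arcs, and every player owns at most two arcs.
\end{enumerate}
All these statements hold for acyclic networks with polynomially bounded integer capacities.
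\end{theorem}

\begin{proof}
A negative difference of fixed order can be verified in polynomial time, so the problems belong to co-\textsf{NP}.
Let $G=(W,F)$ be a simple graph, and let $b$ be an integer with $1\le b\le|F|$.
Deciding whether every edge cut of $G$ has at most $b$ edges is co-\textsf{NP}-complete~\cite{GJS76}.
We encode this question in one second difference and then modify the network for the remaining statements.

\medskip\noindent\emph{The basic network.}
Let $\vec F$ contain both orientations of every edge of $G$.
The players are $p$, $q$, the vertices $x\in W$, and the oriented edges $e\in\vec F$.
Their holdings are
\[
E_p=\{(s,s'),(t',t)\},\qquad E_q=\{(s,o)\},\qquad E_x=\{(\hat x,t)\},\qquad E_e=\{(u_e,v_e)\}.
\]
These arcs have a common capacity $M$, one more than the total capacity of all the arcs whose capacities are specified as numbers below.
There is a public arc $(o,t')$ of capacity $b$.
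For each $e=(x,y)\in\vec F$, add vertices $g_e,h_e$ and the following public arcs:
\[
\begin{array}{c|l}
\text{capacity}&\text{arcs}\\\hline
k+1&(o,u_e)\\
2&(v_e,t')\\
1&(s',u_e),\ (s',g_e),\ (v_e,g_e),\ (g_e,\hat x),\ (s',h_e),\ (v_e,h_e),\ (h_e,\hat y),\ (h_e,t)
\end{array}
\]
The network is acyclic.
Let $\xi_i\in\{0,1\}$ indicate whether player $i$ is present.

The vertices $s'$ and $o$ act as unlimited sources when $p$ and $q$, respectively, are present.
The vertices $t'$ and $\hat x$ act as unlimited sinks when $p$ and $x$, respectively, are present.
Each of these vertices carries no flow when its player is absent.
Hence the arc $(o,t')$ and the blocks $\{u_e,v_e,g_e,h_e\}$ contribute independently.

Consider the block of $e=(x,y)$.
Without $p$, it carries $\xi_q\xi_e(1+\xi_x)$ units.
With $p$ but without $e$, it carries $1+\xi_x$ units.
With $p$ and $e$ but without $q$, it carries $2+\xi_x$ units, limited by $(s',u_e)$, $(s',h_e)$, and $(g_e,\hat x)$.
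With $p$, $e$, and $q$, all usable exits can be saturated, which gives $3+\xi_x+\xi_y$ units.
The game is therefore
\begin{equation}\label{eq:hard}
\gamma^*=b\,\xi_p\xi_q+\sum_{e=(x,y)\in\vec F}\Bigl[\xi_q\xi_e(1+\xi_x)+\xi_p(1+\xi_x+\xi_e)+\xi_p\xi_q\xi_e(\xi_y-\xi_x)\Bigr].
\end{equation}

The only negative monomial in a summand is $-\xi_p\xi_q\xi_e\xi_x$.
Its second difference on a pair not containing $p$ is offset by that of $\xi_q\xi_e\xi_x$.
On $\{p,e\}$ and $\{p,x\}$, it is offset by those of $\xi_p\xi_e$ and $\xi_p\xi_x$.
Thus $\gamma^*$ is convex if and only if
\[
\partial_{pq}\gamma^*=b+\sum_{e=(x,y)\in\vec F}\xi_e(\xi_y-\xi_x)
\]
is always non-negative.
For fixed vertex variables, the minimum of the sum is minus the number of edges between $\{x:\xi_x=1\}$ and its complement.
So $\gamma^*$ is convex exactly when every edge cut of $G$ has at most $b$ edges.
This proves (a).

\medskip\noindent\emph{Removing the public arcs.}
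Let $J$ be a set of new players.
The game $\zeta_J\gamma^*$ is convex if and only if $\gamma^*$ is convex.
Indeed, $\gamma^*$ is its contraction by $J$.
Conversely, if $\gamma^*$ is convex, every marginal contribution in $\zeta_J\gamma^*$ is a product of non-negative non-decreasing functions.

For (b), give $p$ all public arcs leaving $s'$ or entering $t'$, and give $q$ the arcs $(o,u_e)$.
Give each $e$ the arcs $(v_e,g_e)$ and $(v_e,h_e)$, and give each $x$ the arcs entering $\hat x$.
None of these arcs could carry flow without its new owner, so the game is unchanged.
Give the remaining public arcs $(h_e,t)$ to one new player, together with an arc of capacity $M$ from $t$ to a new sink.
Every holding except that of $p$ is a star, and the game is $\zeta_J\gamma^*$ with $|J|=1$.

For (c), start again from the basic network, and give each public arc to a different new player.
Join $t$ to a new sink by a path of capacity $M$ in which each new player owns one arc.
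The game again has the form $\zeta_J\gamma^*$.

\medskip\noindent\emph{Higher orders.}
For $k=1$, put $J=\emptyset$ and $\gamma=\gamma^*$.
For $k\ge2$, add a set $J$ of $k-1$ new players to the basic network.
Replace each public arc other than the arcs $(o,u_e)$ by a path of the same capacity, with one arc for each member of $J$.
For each $l\in J$ and each $e=(x,y)$, add a path of unit capacity from $v_e$ to $\hat x$, with one arc for each member of $(J-l)+p$.
Only the $k$ players in $J+p$ can be scattered.
We claim that the resulting game is
\begin{equation}\label{eq:higher}
\gamma=\zeta_J\gamma^*+\sum_{l\in J}\zeta_{J-l}\sum_{e=(x,y)\in\vec F}\xi_p\xi_q\xi_e\xi_x.
\end{equation}
If two members of $J$ are absent, no flow can be sent.
If only $l$ is absent, the only routes use the arcs $(o,u_e)$ and the new paths indexed by $l$.
Suppose that all members of $J$ are present.
The new paths are useless without $p$ or $e$, and without $q$ the bound $2+\xi_x$ still applies.
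When $p$, $e$, and $q$ are present, the $k+2$ units available at $u_e$ suffice to saturate the $k-1$ new exits as well.
This proves~\eqref{eq:higher}.

Let $1\le|A|\le k+1$.
If some $l\in J$ lies outside $A$, combine each negative monomial of~\eqref{eq:higher} with the corresponding term indexed by $l$.
The result is $(1-\xi_l)\zeta_{J-l}\xi_p\xi_q\xi_e\xi_x$, whose difference on $A$ is non-negative.
All other monomials have non-negative coefficients, so $\partial_A\gamma\ge0$.
If $J\subseteq A$, then $\partial_A\gamma=\partial_{A\setminus J}\gamma^*$ and $|A\setminus J|\le2$.
Since $\gamma^*$ is non-negative and non-decreasing, $\gamma$ is $(k+1)$-monotone if and only if $\gamma^*$ is convex.
This proves hardness for every $k$.

Finally, the choice $b=|F|$ makes $\gamma$ a $(k+1)$-monotone game, while $J\cup\{p,q,e,x\}$ has dividend $-1$ for every $e=(x,y)$.
\end{proof}

Fix $k\ge0$ and $r\ge2$, and consider flow games with at most $k$ scattered players.
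By Theorem~\ref{thm:algorithm}, $r$-monotonicity is decidable in polynomial time if $r\ge k+2$.
Otherwise it is co-\textsf{NP}-complete, by Theorem~\ref{thm:hardness} with $r-1$ in place of $k$.

\subsection{Dividend-Based Profit Sharing}\label{sub:sharing}

Let $\gamma$ be a $(k+2)$-monotone flow game with $k$ scattered players and $\gamma(\emptyset)=0$.
For $i\in S\subseteq N$, put
\[
x_{S,i}=\sum_{T\in\supp(\gamma):\ i\in T\subseteq S}\frac{\Delta_\gamma(T)}{|T|}.
\]
This is the standard dividend formula for the Shapley value of the subgame on $S$.
The payoffs sum to $\gamma(S)$.
They are non-decreasing in $S$ because the dividends are non-negative, so they form a population monotonic allocation scheme.
Theorem~\ref{thm:algorithm} constructs this representation in time $2^k$ times a polynomial.
In particular, the Shapley value of a convex flow game with only local players can be computed exactly in polynomial time.

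\section{Conclusion}\label{sec:conclusion}

A local player acts through one gate, and two strictly complementary local players must take opposite roles.
When all players are local, this forces a convex game to have few dividends, all non-negative.
It also allows convexity to be verified on the largest coalitions.
One pair of disjoint arcs under common ownership is enough to encode the maximum cut problem when public arcs are present.
More generally, each scattered player raises by one the order of monotonicity needed, in the worst case, to guarantee total positivity.

Two questions remain.
The first is which triangle-free families occur as supports of convex flow games with local players.
An answer would be a counterpart of the funnel description in~\cite{XZF26}.
The second is whether convexity can be tested in polynomial time when there are no public arcs, one player has an arbitrary holding, and every other player owns a single arc.
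Theorem~\ref{thm:hardness} does not cover this case.

\end{document}
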